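# The approximation threshold of hierarchical variational inequalities for κ-strictly pseudo-nonspreading mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A point $x$ of a closed convex set $C$ solves the variational inequality for $I-T$ exactly when $\|x-Tx\|=\operatorname{dist}(Tx,C)$. For κ-strictly pseudo-nonspreading $T$ and bounded $C$, we determine the factors $\beta$ for which the relaxed condition $\|x-Tx\|\le\beta\operatorname{dist}(Tx,C)+\varepsilon$ can be met with a dimension-free number of evaluations of $T$. The threshold is $\beta_\kappa=\sqrt{(2-\kappa)/(1-\kappa)}$, which is $\sqrt2$ for nonspreading mappings. An iteration using the projection onto $C$ attains it for every $\varepsilon>0$, without any continuity assumption. For every smaller factor and small fixed $\varepsilon$, randomized algorithms need $e^{\Omega(d)}$ evaluations, even when $C$ is a $d$-dimensional ball and $T$ has a sufficiently large Lipschitz constant independent of $d$. We also find the best factor for the existence of such points in each dimension. As an application, we show that a convergence theorem of Quan and Chang (J. Inequal. Appl. 2014:69) fails, and that neither other step sizes nor a factor below $\sqrt2$ can repair it.

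**MSC:** 47H09; 47J20; 47J25; 68Q17

**Keywords:** hierarchical variational inequality; κ-strictly pseudo-nonspreading mapping; best approximation; query lower bound

## 1 Introduction

All Hilbert spaces below are real. We write $F(S)$ for the fixed point set of $S$, $P_C$ for the metric projection onto $C$, $B_n$ for the closed unit ball of $\mathbb R^n$, and $s^+=\max\{s,0\}$.

Let $C$ be a nonempty closed convex subset of a Hilbert space $H$, and consider the problem

$$\text{find } x\in C \text{ with } \langle x-Tx,x-y\rangle\le0 \text{ for all } y\in C. \tag{1.1}$$

It is called *hierarchical* when $C=\bigcap_{i=1}^N F(S_i)$ for given mappings $S_i$. Most of its theory concerns nonexpansive $T$ or monotone $I-T$; see, for example, [1, 2]. Quan and Chang [3] posed it for the nonspreading mappings of Kohsaka and Takahashi [4]. These form the case $\kappa=0$ of the following class.

**Definition 1.1** [5] Let $0\le\kappa<1$. A mapping $T$ is *κ-strictly pseudo-nonspreading* if, for all $x,y$ in its domain,

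$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|x-Tx-(y-Ty)\|^2+2\langle x-Tx,y-Ty\rangle .$$

Theorem 4.1 of [3] concerns a nonspreading $T$ and uniformly Lipschitzian, asymptotically strictly pseudo-nonspreading $S_i$. It asserts that, whenever (1.1) is solvable, the iteration

$$u_n=x_n+\gamma(T-I)x_n,\qquad x_{n+1}=(1-\alpha_n)u_n+\alpha_nS^n_{n(\operatorname{mod}N)}u_n \tag{1.2}$$

converges weakly to a solution. The reduction to split feasibility used there requires $T$ itself to have a fixed point in $C$, which is much stronger than solvability. We ask what any method can achieve without that requirement.

A point $x\in C$ solves (1.1) if and only if $x=P_CTx$, that is, $\|x-Tx\|=\operatorname{dist}(Tx,C)$. This is the conclusion of Fan's best approximation theorem [6], and it has a natural relaxation.

**Definition 1.2** Let $\beta\ge1$ and $\varepsilon\ge0$. A point $x\in C$ is a *$(\beta,\varepsilon)$-solution* of (1.1) if

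$$\|x-Tx\|\le\beta\operatorname{dist}(Tx,C)+\varepsilon .$$

This condition also controls the usual residual, because $\|x-P_CTx\|^2\le\|x-Tx\|^2-\operatorname{dist}(Tx,C)^2$.

**Example 1.3** Let $g:B_n\to B_n$ be arbitrary, let $C=B_n\times\{0\}$, and put $T(x,0)=(g(x),-2)$. For $z,z'\in C$,

$$2\|Tz-Tz'\|^2\le8\le\|Tz-z'\|^2+\|Tz'-z\|^2,$$

which is equivalent to Definition 1.1 with $\kappa=0$. Since $P_CT(x,0)=(g(x),0)$, problem (1.1) contains every fixed point problem on a ball.

Exponential lower bounds for computing Brouwer fixed points go back to Hirsch, Papadimitriou and Vavasis [7]. Rubinstein [8] proved such a bound for randomized algorithms in the Euclidean norm, at a small constant accuracy; see also [9]. Through Example 1.3, this gives hardness of (1.1) for some factor close to $1$. On the algorithmic side, Diakonikolas [10] treats self-mappings with controlled expansion, a hypothesis that forces continuity. Goebel [11] and Lin and Sternfeld [12] studied the displacement of Lipschitz mappings on noncompact sets, and Cromme and Diener [13] studied that of discontinuous mappings in finite dimensions. We know of no earlier result identifying the best factor for (1.1).

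We show that this factor is

$$\beta_\kappa=\sqrt{\frac{2-\kappa}{1-\kappa}} .$$

Our lower bounds apply whenever

$$1\le\beta<\beta_\kappa,\qquad 0<\varepsilon<\sqrt{2-\kappa}-\beta\sqrt{1-\kappa}. \tag{1.3}$$

- If $C$ is bounded and $P_C$ is available, a $(\beta_\kappa,\varepsilon)$-solution can be found with $O(\varepsilon^{-3})$ evaluations of $T$, in any dimension (Theorem 3.1).
- Under (1.3), every randomized algorithm needs $e^{\Omega(d)}$ evaluations on a $d$-dimensional ball. This holds for mappings whose Lipschitz constant depends only on $\kappa,\beta,\varepsilon$, so exact solutions exist (Theorem 3.2).
- For bounded $C$ of dimension $d$ and possibly discontinuous $T$, the best factor for existence, for all $\varepsilon>0$, is $\sqrt{(2-\kappa)/(1-\kappa+\frac1{d+1})}$. In infinite dimensions it is $\beta_\kappa$, even for Lipschitz mappings (Theorem 3.4).

The second result is the main one. Its proof amplifies the small constant in Rubinstein's theorem to the exact threshold. Section 4 gives the consequences for (1.2).

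## 2 Preliminaries

Fix $\kappa\in[0,1)$ and put $\theta=2-\kappa$. With $a=x-Tx$ and $b=y-Ty$, expanding the squares shows that the inequality in Definition 1.1 is equivalent to each of

$$(1-\kappa)\|a-b\|^2\le2\langle x-y,a-b\rangle+2\langle a,b\rangle, \tag{2.1}$$

$$\theta\|a-b\|^2-2\langle x-y,a-b\rangle\le\|a\|^2+\|b\|^2 . \tag{2.2}$$

For $T=P_C$ we have $\|a-b\|^2\le\langle x-y,a-b\rangle$, so (2.2) holds with $\kappa=0$. Since also $P_C^n=P_C$, the choice $S_i=P_C$ satisfies the hypotheses of [3]. Thus every nonempty closed convex set is an allowed constraint set.

An *algorithm* knows $C$ and all parameters. It may evaluate the unknown mapping at adaptively and randomly chosen points, and all other computation is free. Its *cost* is the worst-case number of evaluations.

**Definition 2.1** Let $E$ be a Hilbert space and $\sigma,\tau\ge0$. A mapping $v:E\to E$ is *$(\sigma,\tau)$-admissible* if, for all $w,w'\in E$,

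$$\|v(w)\|\le1,\qquad\langle v(w),v(w')\rangle\ge-\sigma,\qquad2\langle w,v(w)\rangle\le\|w\|^2+\tau .$$

Given such a $v$, put

$$h=\sqrt{1-\kappa+\theta\sigma+\tau},\qquad C_E=\{(x,0)\in E\oplus\mathbb R:\|x\|\le2\},$$

and define a self-mapping of $E\oplus\mathbb R$ by

$$T(x,t)=\bigl((1-1/\theta)x+\chi(t)v(x/\theta),\ t-\psi(t)\bigr). \tag{2.3}$$

We use two choices of the scalar functions:

- (A) $\chi\equiv1$ and $\psi\equiv h$;
- (B) $\chi(t)=\min\{1,(t+1)^+\}$ and $\psi(t)=\min\{h,(t+1+h)^+\}$.

With choice (B), the point $(0,-1-h)$ is fixed by $T$. Whenever (1.3) is assumed, we fix $\eta_0\in(0,1/3]$ so small that

$$\sqrt{2-\kappa-\eta_0}-\beta\sqrt{1-\kappa+3\eta_0}>\varepsilon . \tag{2.4}$$

**Lemma 2.2** *For either choice, the mapping (2.3) has the following properties.*

(i) *$T$ is κ-strictly pseudo-nonspreading. If $v$ is $M$-Lipschitz, then $T$ is $(M+2)$-Lipschitz.*

(ii) *If $\|x\|\le2$, the first component of $T(x,t)$ has norm at most $2$. For $z=(x,0)\in C_E$,*

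$$\operatorname{dist}(Tz,C_E)=h,\qquad\|z-Tz\|^2\ge h^2+\|v(x/\theta)\|^2-\tau .$$

(iii) *Assume (1.3) and $\sigma,\tau\le\eta_0$. Then every $(\beta,\varepsilon)$-solution $(x,0)$ over $C_E$ satisfies $\|v(x/\theta)\|^2<1-\eta_0$.*

*Proof* In both cases $\chi$ and $\psi$ are nondecreasing and $1$-Lipschitz, with $0\le\chi\le1$, $\chi(0)=1$, $\psi(0)=h$ and $\psi^2\ge h^2\chi$.

(i) For $z=(x,t)$ write $w=x/\theta$, $\chi=\chi(t)$, $\psi=\psi(t)$ and $u=\chi v(w)$. Then $a=z-Tz=(w-u,\psi)$. Admissibility gives $\|u\|^2\le\chi$ and

$$\|w-u\|^2\ge\|u\|^2-\tau\chi. \tag{2.5}$$

Consequently

$$\|a\|^2\ge\|u\|^2+(h^2-\tau)\chi\ge\theta\bigl(\|u\|^2+\sigma\chi\bigr). \tag{2.6}$$

Use primes for a second point. The last coordinate contributes $\theta(\psi-\psi')^2-2(t-t')(\psi-\psi')\le0$ to the left side of (2.2). The $E$-component contributes

$$\theta\bigl(\|u-u'\|^2-\|w-w'\|^2\bigr)\le\theta\bigl(\|u\|^2+\|u'\|^2+2\sigma\chi\chi'\bigr).$$

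Since $2\chi\chi'\le\chi+\chi'$, inequality (2.2) follows from (2.6). Finally, $T$ is the sum of a nonexpansive mapping and the $(M+1)$-Lipschitz mapping $z\mapsto(u,0)$.

(ii) The first component has norm at most $2(1-1/\theta)+1\le2$. For $t=0$ the last component is $-h$, which gives the distance. The remaining estimate follows from (2.5).

(iii) We have $h^2-\tau\ge1-\kappa$ and $h^2\le1-\kappa+3\eta_0$. Now apply (ii) and (2.4). □

The next lemma is an explicit instance of the phenomenon in [12], with the additional sign property that we need.

**Lemma 2.3** *For each $M>0$ there is an $M$-Lipschitz $v:l^2\to l^2$ such that, for all $w$, the vector $v(w)$ has nonnegative coordinates, $\|v(w)\|=1$, and $\langle w,v(w)\rangle\le2/M$.*

*Proof* By continuous extension it suffices to treat finitely supported $w$. Let $(e_j)_{j\ge1}$ be the standard basis. Put $\omega_j=\min\{Mw_j^+,\pi/2\}$ for $j\ge1$, and define

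$$V_0=e_1,\qquad V_j=\cos\omega_j\,V_{j-1}+\sin\omega_j\,e_{j+1}.$$

These are nonnegative unit vectors. Set $v(w)=V_J$, where $w_j=0$ for $j>J$; this does not depend on $J$. For two inputs,

$$\begin{aligned}\|V_j-V_j'\|^2&=2-2\cos(\omega_j-\omega_j')+\cos\omega_j\cos\omega_j'\,\|V_{j-1}-V_{j-1}'\|^2\\&\le M^2(w_j-w_j')^2+\|V_{j-1}-V_{j-1}'\|^2 .\end{aligned}$$

Hence $v$ is $M$-Lipschitz.

Put $\omega_0=\pi/2$, $p_j=\prod_{j<i\le J}\cos\omega_i$ and $c_j=\sqrt{p_j}\sin\omega_j$. Then $p_{-1}=0$, $p_J=1$, and

$$\sum_{j=0}^Jc_j^2\le2\sum_{j=0}^Jp_j(1-\cos\omega_j)=2\sum_{j=0}^J(p_j-p_{j-1})=2 .$$

For $1\le j\le J$, the $j$th coordinate of $v(w)$ is $p_{j-1}\sin\omega_{j-1}$, which vanishes if $Mw_j\ge\pi/2$. The elementary inequality $\omega^2\le\sin\omega\tan\omega$ gives $\omega\sqrt{\cos\omega}\le\sin\omega$ on $[0,\pi/2]$. Therefore

$$M\langle w,v(w)\rangle\le\sum_{j=1}^J\omega_jp_{j-1}\sin\omega_{j-1}\le\sum_{j=1}^Jc_jc_{j-1}\le2 .\qquad\square$$

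**Lemma 2.4** (Rubinstein [8, Section 4.2]; see also [9, Section 5]) *There are absolute constants $\rho,c_0>0$ such that the following holds for all large $n$. Suppose that an algorithm, for every $(1/\rho)$-Lipschitz $g:\mathbb R^n\to B_n$, finds with probability at least $1/2$ a point $q$ with $\|g(q)-q\|\le\rho$. Then its cost is at least $e^{c_0n}$.*

The statement in [8] concerns self-mappings of $[0,1]^n$ in the normalized Euclidean norm. Rescaling the cube by $n^{-1/2}$ and composing with the projection onto it gives the form above. The value $1/2$ is immaterial, since one evaluation checks an answer and runs can be repeated.

The last lemma is a standard variant of the Johnson–Lindenstrauss lemma [14].

**Lemma 2.5** *Let $m,p\ge1$ be integers, $0<\eta<1$, and $K=128m\eta^{-2}\log(9m)$. If $d\ge Kp$, there is a linear $G:(\mathbb R^p)^{\otimes m}\to\mathbb R^d$ such that*

$$|\langle Ga,Gb\rangle-\langle a,b\rangle|\le\eta\|a\|\|b\|$$

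*for all elementary tensors $a=a_1\otimes\dots\otimes a_m$ and $b=b_1\otimes\dots\otimes b_m$.*

*Proof* Let $G$ have independent centered Gaussian entries of variance $1/d$. For fixed $\xi$ and $0<s<1$, the chi-squared tail bound gives $|\|G\xi\|^2-\|\xi\|^2|\le s\|\xi\|^2$ except with probability at most $2e^{-ds^2/8}$. By polarization, for fixed unit $a,b$ the error in the lemma exceeds $\eta/2$ with probability at most $4e^{-d\eta^2/32}$.

Take a $1/(4m)$-net of the unit sphere of $\mathbb R^p$ with at most $(9m)^p$ points. Since $4(9m)^{2mp}e^{-d\eta^2/32}<1$, some $G$ has error at most $\eta/2$ whenever all $2m$ factors lie in the net. The expression $\langle Ga,Gb\rangle-\langle a,b\rangle$ is $2m$-linear in the factors. Let $R$ be the norm of this form. Replacing the factors one at a time by net points gives $R\le\eta/2+2mR/(4m)$. Thus $R\le\eta$. □

## 3 Main results

**Theorem 3.1** *Let $C\subset H$ be nonempty, closed and convex, of diameter at most $D$. Let $T:C\to H$ be κ-strictly pseudo-nonspreading, let $0<\varepsilon\le D$, and define*

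$$x_1\in C,\qquad x_{n+1}=P_C\bigl(x_n+\gamma(Tx_n-x_n)\bigr). \tag{3.1}$$

(i) *If $\beta>\beta_\kappa$ and $\gamma=1-\kappa-(\beta^2-1)^{-1}$, one of the first $\lceil4(\beta^2-1)D^2/(\gamma\varepsilon^2)\rceil$ iterates is a $(\beta,\varepsilon)$-solution.*

(ii) *If $\gamma=(1-\kappa)^2\varepsilon/(6D)$, one of the first $\lceil192D^3/((1-\kappa)\varepsilon)^3\rceil$ iterates is a $(\beta_\kappa,\varepsilon)$-solution.*

*Proof* We average the defining inequality along the orbit, a device familiar from ergodic theorems for nonspreading mappings [5, 15]. In either case let $k$ be the stated number of iterates, so that $\gamma k\ge2$. Put

$$\mu=1-\kappa-\gamma\in(0,1),\quad b=\sqrt{1+1/\mu},\quad a_n=x_n-Tx_n,\quad\delta_n=\operatorname{dist}(Tx_n,C).$$

Bars denote averages over $1\le n\le k$.

(I) *We bound the residuals in terms of their mean.* Nonexpansiveness of $P_C$ and (2.1) give

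$$\|x_{i+1}-x_{j+1}\|^2\le\|x_i-x_j\|^2-\gamma\mu\|a_i-a_j\|^2+2\gamma\langle a_i,a_j\rangle .$$

Sum over $1\le i,j\le k$. The differences $\|x_i-x_j\|^2-\|x_{i+1}-x_{j+1}\|^2$ telescope to at most $2kD^2$. Dividing by $2\gamma k^2$, we obtain

$$\mu\Bigl(\frac1k\sum_{n=1}^k\|a_n\|^2-\|\bar a\|^2\Bigr)\le\|\bar a\|^2+\frac{D^2}{\gamma k}.$$

It follows that

$$\frac1k\sum_{n=1}^k\|a_n\|\le b\|\bar a\|+\frac D{\sqrt{\mu\gamma k}} . \tag{3.2}$$

(II) *We bound the mean.* Let $u_n=x_n-\gamma a_n$. Convexity of the distance to $C$ gives $\|x_{n+1}-u_n\|\le\gamma\delta_n$. Summing $\gamma a_n=(x_n-x_{n+1})+(x_{n+1}-u_n)$ yields $\|\bar a\|\le\bar\delta+D/(\gamma k)$. Since $b\le\sqrt{2/\mu}$ and $\gamma k\ge2$, inequality (3.2) shows that some $n\le k$ satisfies

$$\|a_n\|\le b\delta_n+\frac{2D}{\sqrt{\mu\gamma k}} . \tag{3.3}$$

(III) *We insert the parameters.* In case (i), $b=\beta$ and the last term of (3.3) is at most $\varepsilon$.

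In case (ii), $\mu\ge(1-\kappa)/2$, so that term is at most $\varepsilon/2$. Moreover,

$$b-\beta_\kappa\le\frac{b^2-\beta_\kappa^2}2=\frac{\gamma}{2\mu(1-\kappa)}\le\frac{\varepsilon}{6D}.$$

If $\delta_n\le3D$, the assertion follows from (3.3). Otherwise $\|a_n\|\le\delta_n+D\le\frac43\delta_n\le\beta_\kappa\delta_n$. □

Iteration (3.1) is (1.2) with $S_i=P_C$ and $\alpha_n=1$. We now show that no method of subexponential cost guarantees a better factor. Write $C_d=C_{\mathbb R^d}$.

**Theorem 3.2** *Assume (1.3). There are $L,c,d_0>0$, depending only on $\kappa,\beta,\varepsilon$, such that the following holds for $d\ge d_0$. Suppose that an algorithm finds, with probability at least $1/2$, a $(\beta,\varepsilon)$-solution over $C_d$ for every $L$-Lipschitz κ-strictly pseudo-nonspreading $T:\mathbb R^{d+1}\to\mathbb R^{d+1}$ with $F(T)\ne\emptyset$. Then its cost is at least $e^{cd}$.*

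*Proof* Steps (I)–(IV) establish the following claim, and step (V) deduces the theorem.

**Claim.** *For each $\eta\in(0,1/9]$ there are $M,c,d_0>0$ with the following property. If $d\ge d_0$ and an algorithm finds, with probability at least $1/2$, a point $w$ with $\|v(w)\|^2<1-2\eta$ for every $M$-Lipschitz $(\eta,3\eta)$-admissible $v:\mathbb R^d\to\mathbb R^d$, then its cost is at least $e^{cd}$.*

Choose $m$ with $2^{-m}\le\eta$, take $K$ from Lemma 2.5, and put $n=\lfloor d/K\rfloor-1$ for large $d$. Let $g:\mathbb R^n\to B_n$ be $(1/\rho)$-Lipschitz. We construct $v$ from $g$.

(I) *We turn $g$ into a rule for choosing directions.* Put $\delta=\eta/m$ and

$$r(q)=P_{B_n}\Bigl(\frac{g(q/\delta)-q/\delta}{\rho}\Bigr),\qquad q\in\mathbb R^n .$$

This mapping is Lipschitz with constant $\Lambda=(1+1/\rho)/(\rho\delta)$, and

$$\langle q,r(q)\rangle\le\delta . \tag{3.4}$$

Indeed, (3.4) is clear when $\|q\|\le\delta$. When $\|q\|>\delta$, we have $\langle q,g(q/\delta)-q/\delta\rangle\le0$, and $r(q)$ is a positive multiple of the second argument. Also,

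$$\|r(q)\|<1\quad\Longrightarrow\quad\|g(q/\delta)-q/\delta\|<\rho . \tag{3.5}$$

(II) *We construct vectors with almost nonnegative inner products.* Take $G$ from Lemma 2.5 with $p=n+1$, and put $G_1=(1+\eta)^{-1/2}G$. Then $G_1$ does not increase the norm of any elementary tensor. For $y=(y_1,\dots,y_m)\in(\mathbb R^n)^m$ define

$$\Phi(y)=G_1\Bigl(\frac{(1,y_1)}{\sqrt2}\otimes\dots\otimes\frac{(1,y_m)}{\sqrt2}\Bigr)\in\mathbb R^d .$$

For $y,y'\in(B_n)^m$, the corresponding tensors have inner product $\prod_j\frac{1+\langle y_j,y_j'\rangle}2\in[0,1]$. Hence

$$\|\Phi(y)\|\le1,\qquad\langle\Phi(y),\Phi(y')\rangle\ge-\eta,\qquad\|\Phi(0)\|^2\le2^{-m}\le\eta, \tag{3.6}$$

and

$$\|y_1\|=\dots=\|y_m\|=1\quad\Longrightarrow\quad\|\Phi(y)\|^2\ge\frac{1-\eta}{1+\eta}\ge1-2\eta . \tag{3.7}$$

Since $\Phi$ is affine in each block, the formula

$$A_j(y)\xi=\Phi(y_1,\dots,y_{j-1},\xi,0,\dots,0)-\Phi(y_1,\dots,y_{j-1},0,0,\dots,0)$$

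defines a linear operator $A_j(y):\mathbb R^n\to\mathbb R^d$. It depends only on $y_1,\dots,y_{j-1}$, and

$$\Phi(y)=\Phi(0)+\sum_{j=1}^mA_j(y)y_j . \tag{3.8}$$

Two elementary tensors that differ in only one factor have an elementary difference. Changing one block at a time therefore gives, on $(B_n)^m$,

$$\begin{gathered}\|A_j(y)\|\le1,\qquad\|A_j(y)-A_j(y')\|\le\sum_{i<j}\|y_i-y_i'\|,\\ \|\Phi(y)-\Phi(y')\|\le\sum_{i=1}^m\|y_i-y_i'\| .\end{gathered} \tag{3.9}$$

(III) *We define $v$.* We choose the blocks successively so that $\langle w,\Phi(y)\rangle$ hardly increases, as in the method of conditional expectations [16]. For $w\in B_d$ define recursively

$$q_j=A_j(y)^*w,\qquad y_j=r(q_j)\qquad(j=1,\dots,m),$$

and set $v(w)=\Phi(y)$. Extend $v$ to $\mathbb R^d$ by $v(w)=v(P_{B_d}w)$.

For $w\in B_d$, relations (3.4), (3.6) and (3.8) give

$$\langle w,v(w)\rangle=\langle w,\Phi(0)\rangle+\sum_{j=1}^m\langle q_j,r(q_j)\rangle\le\sqrt\eta\,\|w\|+\eta .$$

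Thus $2\langle w,v(w)\rangle\le\|w\|^2+3\eta$ on $B_d$. For $\|w\|>1$ we get

$$2\langle w,v(w)\rangle\le2(\sqrt\eta+\eta)\|w\|\le\|w\|^2.$$

Together with (3.6), this shows that $v$ is $(\eta,3\eta)$-admissible.

Let $M_j$ be the Lipschitz constant of $w\mapsto y_j$ on $B_d$. By (3.9), $M_j\le\Lambda(1+\sum_{i<j}M_i)$, so $1+\sum_{j\le m}M_j\le(1+\Lambda)^m$. Hence $v$ is Lipschitz with constant $M=(1+\Lambda)^m$, which depends only on $\eta$.

(IV) *We prove the claim.* The operator $G$ does not depend on $g$, so one evaluation of $v$ takes $m$ evaluations of $g$. Suppose that $\|v(w)\|^2<1-2\eta$. By (3.7), some block $y_j$ computed in evaluating $v(w)$ has norm less than $1$. By (3.5), the point $q_j/\delta$ then solves the problem of Lemma 2.4.

An algorithm of cost $k$ as in the claim therefore satisfies $m(k+1)\ge e^{c_0n}$. The claim follows with $c=c_0/(2K)$ and sufficiently large $d_0$.

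(V) *We pass to the variational inequality.* Apply the claim with $\eta=\eta_0/3$. Given $v$ as in the claim, define $T$ by (2.3) with choice (B). By Lemma 2.2(i), $T$ is κ-strictly pseudo-nonspreading and Lipschitz with constant $L=M+2$, and it has a fixed point. One evaluation of $T$ takes one evaluation of $v$.

By Lemma 2.2(iii), every $(\beta,\varepsilon)$-solution $(x,0)$ satisfies $\|v(x/\theta)\|^2<1-\eta_0<1-2\eta$. The claim now gives the lower bound. □

**Remark 3.3** The exponential order is optimal. By Brouwer's theorem, each problem in Theorem 3.2 has an exact solution. The function $\|z-Tz\|-\operatorname{dist}(Tz,C_d)$ is $(1+2L)$-Lipschitz. Searching a net of at most $(1+4(1+2L)/\varepsilon)^d$ points therefore finds a $(1,\varepsilon)$-solution.

If continuity or finite dimensionality is dropped, there is an obstruction to existence as well. For $d\ge1$ put

$$\beta_{\kappa,d}=\sqrt{\frac{2-\kappa}{1-\kappa+\frac1{d+1}}} .$$

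**Theorem 3.4**

(i) *Let $C\subset H$ be bounded, closed and convex, of affine dimension $d$. Every κ-strictly pseudo-nonspreading $T:C\to H$ has a $(\beta_{\kappa,d},\varepsilon)$-solution for each $\varepsilon>0$.*

(ii) *There are a κ-strictly pseudo-nonspreading $T:\mathbb R^{d+1}\to\mathbb R^{d+1}$ and $h>0$ with $\operatorname{dist}(Tz,C_d)=h$ and $\|z-Tz\|\ge\beta_{\kappa,d}h$ for all $z\in C_d$. Hence the factor in (i) is optimal.*

(iii) *Under (1.3), some Lipschitz κ-strictly pseudo-nonspreading self-mapping of $l^2\oplus\mathbb R$ has no $(\beta,\varepsilon)$-solution over $C_{l^2}$.*

*Proof* (i) After a translation, $C$ lies in a $d$-dimensional subspace $E$. For fixed $y$, the left side of (2.1) grows quadratically in $\|a\|$ and the right side at most linearly. Thus $T(C)$ is bounded.

We convexify the limiting values of $T$, as in [13]. For $x\in C$, let $Z(x)$ be the set of limits of sequences $P_ETx^k$ with $x^k\in C$ and $x^k\to x$. The correspondence $z\mapsto\operatorname{conv}Z(P_Cz)$ has closed graph and nonempty compact convex values, all contained in one ball of $E$. By Kakutani's theorem it has a fixed point $z$. Put $x=P_Cz$.

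Carathéodory's theorem gives weights $p_0,\dots,p_d\ge0$ with sum $1$, and sequences $x_i^k\to x$ in $C$, such that $w^k=\sum_ip_iTx_i^k$ satisfies $P_Ew^k\to z$. Hence $P_Cw^k=P_CP_Ew^k\to x$. Write $a_i=x_i^k-Tx_i^k$ and $\bar a=\sum_ip_ia_i$. As $k\to\infty$,

$$\|\bar a\|=\operatorname{dist}(w^k,C)+o(1)\le\sum_ip_i\operatorname{dist}(Tx_i^k,C)+o(1). \tag{3.10}$$

Apply (2.1) to $x_i^k,x_j^k$, multiply by $p_ip_j$, and sum over $i\ne j$. This gives

$$(1-\kappa)\sum_ip_i\|a_i\|^2+\sum_ip_i^2\|a_i\|^2\le(2-\kappa)\|\bar a\|^2+o(1).$$

By the Cauchy–Schwarz inequality, the left side is at least $(1-\kappa+\frac1{d+1})(\sum_ip_i\|a_i\|)^2$. With (3.10), we obtain

$$\sum_ip_i\bigl(\|a_i\|-\beta_{\kappa,d}\operatorname{dist}(Tx_i^k,C)\bigr)\le o(1).$$

For large $k$, one of the $x_i^k$ is the required point.

(ii) Let $e_0,\dots,e_d\in\mathbb R^d$ be the unit vertices of a regular simplex centered at $0$. Their sum is zero, so we can let $v(w)$ be the first $e_i$ with $\langle w,e_i\rangle\le0$. This mapping is $(1/d,0)$-admissible and has unit values. Lemma 2.2 gives $T$ with $h^2=1-\kappa+(2-\kappa)/d$ and $\|z-Tz\|^2\ge h^2+1=\beta_{\kappa,d}^2h^2$ on $C_d$.

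(iii) The mapping of Lemma 2.3 with $M=4/\eta_0$ is $(0,\eta_0)$-admissible and has unit values. Apply Lemma 2.2. □

## 4 Applications

We first return to iteration (1.2), allowing $\gamma$ to be replaced by arbitrary $\gamma_n\in[0,1]$.

**Theorem 4.1** *Assume (1.3). There are a separable Hilbert space $H$, a bounded closed convex set $C\subset H$, a Lipschitz κ-strictly pseudo-nonspreading $T:H\to H$, and $x_1\in C$ with the following properties.*

(i) *Problem (1.1) has a solution.*

(ii) *For $S_i=P_C$ and all $\gamma_n,\alpha_n\in[0,1]$, no iterate and no weak cluster point of (1.2) is a $(\beta,\varepsilon)$-solution. The same holds for their projections onto $C$.*

*Proof* Take $v$ from Lemma 2.3 with $M=5/\eta_0$. On $E=l^2\oplus\mathbb R$ define

$$\tilde v(y,s)=\min\{1,Ms^+\}\Bigl(\sqrt{1-M^{-2}}\;v(y),\ \frac1M\Bigr).$$

This mapping is Lipschitz, and its values are nonnegative vectors of norm at most $1$. Also,

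$$2\langle(y,s),\tilde v(y,s)\rangle\le\frac4M+\frac{2|s|}M\le s^2+\frac5M .$$

So $\tilde v$ is $(0,\eta_0)$-admissible. Let $H=E\oplus\mathbb R$ and $C=C_E$, and define $T$ from $\tilde v$ by (2.3) with choice (A). Since $\tilde v(0)=0$, we have $P_CT0=0$. This proves (i).

Consider the closed convex set

$$W=\{(y,s,t)\in H:\ s=\theta/M,\ \|(y,s)\|\le2\}.$$

At points of $W$, the vector $\tilde v(y/\theta,s/\theta)$ has norm $1$ and last coordinate $1/M$. Thus $T$ leaves $s$ unchanged, and Lemma 2.2(ii) gives $T(W)\subset W$. On $W$, the projection $P_C$ only replaces $t$ by $0$, so $P_C(W)\subset W$.

Choose $x_1\in W\cap C$. All iterates and weak cluster points lie in $W$, as do their projections onto $C$. By Lemma 2.2(iii), $W$ contains no $(\beta,\varepsilon)$-solution. □

For $\kappa=0$, this disproves [3, Theorem 4.1] as stated. The statement remains false if $T$ is assumed Lipschitz, the step sizes are changed, and the limit is only required to be a $(\beta,0)$-solution for a fixed $\beta<\sqrt2$.

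If $T$ is nonexpansive and $C$ is bounded, the Krasnosel'skii–Mann iteration for $P_CT$ finds a $(1,\varepsilon)$-solution at a cost independent of the dimension. Our last result shows that this does not extend to nonspreading mappings with any larger Lipschitz constant.

**Theorem 4.2** *For every $L>1$ there are $\beta>1$ and $\varepsilon,c,d_0>0$ such that the following holds for $d\ge d_0$. An algorithm that finds, with probability at least $1/2$, a $(\beta,\varepsilon)$-solution over $C_d$ for every $L$-Lipschitz nonspreading self-mapping of $\mathbb R^{d+1}$ has cost at least $e^{cd}$.*

*Proof* Take $\kappa=0$, and let $v$ be as in the claim in the proof of Theorem 3.2, with $\eta=1/10$. Put $f(x)=x/2-v(x/2)$. For $x,x'\in\mathbb R^d$, write $f=f(x)$, $f'=f(x')$ and $p=\langle x-x',f-f'\rangle$. Then

$$p\ge\tfrac12\|x-x'\|^2-2\|x-x'\|\ge-2 .$$

Lemma 2.2(i) with choice (A), together with (2.1), gives

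$$\|f-f'\|^2\le2p+2\langle f,f'\rangle+2h^2. \tag{4.1}$$

Choose $s\in(0,1)$ with $1+sM\le L$, and define

$$h_s=\sqrt{s^2h^2+2s(1-s)},\qquad T_s(x,t)=(x-sf(x),\ t-h_s).$$

This mapping is $L$-Lipschitz. Multiplying (4.1) by $s^2$ and using $p\ge-2$ gives

$$\|sf-sf'\|^2\le2sp+2\langle sf,sf'\rangle+2h_s^2.$$

By (2.1), $T_s$ is nonspreading.

The first component of $T_s$ preserves the ball of radius $2$, so $\operatorname{dist}(T_sz,C_d)=h_s$ for $z=(x,0)\in C_d$. If $\|v(x/2)\|^2\ge1-2\eta$, then (2.5) gives $\|f(x)\|^2\ge1-5\eta=1/2$, and hence $\|z-T_sz\|^2\ge h_s^2+s^2/2$.

Choose $\beta>1$ and $\varepsilon>0$ with $\beta h_s+\varepsilon<\sqrt{h_s^2+s^2/2}$. These choices do not depend on $d$ or $v$. Every $(\beta,\varepsilon)$-solution then has $\|v(x/2)\|^2<1-2\eta$, and the claim applies. □

## References

1. Moudafi, A, Maingé, P-E: Towards viscosity approximations of hierarchical fixed-point problems. Fixed Point Theory Appl. **2006**, Article ID 95453 (2006)
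2. Dvurechensky, P, Ebner, A, Schnebel, JC, Shtern, S, Staudigl, M: Stochastic variance reduced extragradient methods for solving hierarchical variational inequalities. arXiv:2602.13510 (2026)
3. Quan, J, Chang, S-S: Multiple-set split feasibility problems for κ-asymptotically strictly pseudo-nonspreading mappings in Hilbert spaces. J. Inequal. Appl. **2014**, 69 (2014)
4. Kohsaka, F, Takahashi, W: Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces. Arch. Math. **91**, 166-177 (2008)
5. Osilike, MO, Isiogugu, FO: Weak and strong convergence theorems for nonspreading-type mappings in Hilbert spaces. Nonlinear Anal. **74**, 1814-1822 (2011)
6. Fan, K: Extensions of two fixed point theorems of F. E. Browder. Math. Z. **112**, 234-240 (1969)
7. Hirsch, MD, Papadimitriou, CH, Vavasis, SA: Exponential lower bounds for finding Brouwer fixed points. J. Complex. **5**, 379-416 (1989)
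8. Rubinstein, A: Settling the complexity of computing approximate two-player Nash equilibria. In: Proc. 57th IEEE Symposium on Foundations of Computer Science (2016). Full version: arXiv:1606.04550
9. Attias, I, Dagan, Y, Daskalakis, C, Yao, R, Zampetakis, M: Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method. arXiv:2501.10884 (version of November 2026)
10. Diakonikolas, J: Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion. arXiv:2506.17698 (2025)
11. Goebel, K: On the minimal displacement of points under Lipschitzian mappings. Pac. J. Math. **45**, 151-163 (1973)
12. Lin, PK, Sternfeld, Y: Convex sets with the Lipschitz fixed point property are compact. Proc. Am. Math. Soc. **93**, 633-639 (1985)
13. Cromme, LJ, Diener, I: Fixed point theorems for discontinuous mapping. Math. Program. **51**, 257-267 (1991)
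14. Johnson, WB, Lindenstrauss, J: Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. **26**, 189-206 (1984)
15. Kurokawa, Y, Takahashi, W: Weak and strong convergence theorems for nonspreading mappings in Hilbert spaces. Nonlinear Anal. **73**, 1562-1568 (2010)
16. Alon, N, Spencer, JH: The Probabilistic Method, 4th edn. Wiley, Hoboken (2016)
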